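# Statistical Efficiency of Temporal Difference Methods for Absorbing Markov Chains: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a program watches many complete games and must learn the expected outcome of each position. It can estimate all transition probabilities and solve the resulting equations. Or it can run a much cheaper temporal difference method, which mixes $k$-step returns with fixed weights $C_k$. How many more games does the cheap method need? Comparing asymptotic variances at a common noise level, we determine all weights for which the answer is a constant factor, uniformly over absorbing Markov chains. For lookup tables we find the worst-case factor exactly. For arbitrary linear representations we give a necessary and sufficient condition. It excludes TD(λ), $n$-step TD and Monte Carlo. An aperiodic method with nonnegative weights whose trace decays like $k^{-\alpha}$ satisfies it exactly when $1/2<\alpha<1$. One such method, with no tuning, is within a factor 13 of the model-based estimate on every chain and every representation. We also find the optimal exponent in the trade-off between efficiency and approximation error, and show that order $\log H$ ordinary traces are necessary and sufficient for a constant factor at horizon $H$.

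## 1 Introduction

A game-playing program needs to know how good a position is, and it usually has to learn this from a limited number of games. Under a fixed strategy a game is a walk on an absorbing Markov chain. The *indirect* method fits the chain and computes its evaluation function. This uses the data well but needs a model of every state. A *direct* method, such as Sutton's TD(λ) [16], only adjusts the weights of a representation.

Gurvits, Lin and Hanson [8] introduced a large class of direct methods. For its time-invariant members, TD($C_k$), they asked which weights give convergence on every chain. Convergence does not tell us how much data is wasted by avoiding the model. We therefore ask: *which weights are as accurate as the indirect method, up to one constant, on every chain and every representation?*

With a lookup table, batch TD(0) coincides with the indirect method [16], and Cheikhi and Russo [1] computed its advantage over Monte Carlo. Pan and Schölkopf [14] compared tabular multi-step methods with Monte Carlo. For linear representations, Tsitsiklis and Van Roy [18] bounded the approximation error of TD(λ). Ueno et al. [19] derived the asymptotic covariance for general traces, with an optimum that depends on the unknown chain. Mou et al. [13] proved instance-dependent bounds for TD(λ). Duan and Wainwright [4] treated general nonnegative weights and obtained minimax rates with a lookahead suited to the problem. Other mixtures of returns are proposed in [3, 12], and [2] studies the advantage of models with known structure. To our knowledge, no earlier work characterizes the uniformly efficient weights, or shows that any exist for general representations.

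Our results come in four parts. First, we compute the exact worst-case loss with lookup tables (Theorem 1). Second, we characterize the methods with bounded loss for all representations (Theorem 2, the main result). Third, we show that the best approximation factor at tabular efficiency $\cos^2\pi\alpha$ has order $H^\alpha$ (Theorem 3). Finally, we determine how many exponential traces an efficient method needs (Theorem 4). No reversibility or mixing is assumed. The variances are asymptotic, and we do not treat time-dependent weights $C_{tk}$.

The analytic tools are classical. We use the model of a contraction due to Sz.-Nagy and Foias [17] and the prediction theory of Helson and Szegő [9], whose sector argument reappears in Theorem 3. Norms of weighted projections for power weights are known from singular integral theory [7]. The exponent $1/2$ parallels Kato's threshold for fractional powers [11], and the fractional weights below appear in operator theory [5].

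## 2 Notations and Basic Facts

| Symbol | Meaning |
|---|---|
| $Q,\ u$ | transitions among finitely many non-absorbing states; initial distribution |
| $s_t,\ r_t,\ \ell$ | state, reward, and absorption time of a walk |
| $d,\ D$ | expected visits $d=u(I-Q)^{-1}>0$; $D=Diag(d)$ |
| $\langle g,h\rangle$ | $g^TDh$, with norm $\lVert\cdot\rVert$ and adjoint $*$ |
| $L,\ L^{-*}$ | $I-Q$; the inverse of $L^*$ |
| $X,\ x_t$ | representation with $p$ independent rows; its column for $s_t$ |
| $V^*$ | expected total reward |
| $\mathcal C_\gamma$ | chains whose $Q$ has row sums at most $\gamma$, where $0<\gamma\le1$ |
| $\omega,\ d\omega$ | point of the unit circle; normalized arc length |

*Figure 1: Notations.*

Functions of the state vanish after absorption, and a terminal value counts as the last reward. We choose coordinates so that $XDX^T=I$. The class $\mathcal C_1$ contains all absorbing chains. For $\gamma<1$, the class $\mathcal C_\gamma$ models discounting by random termination, and we put $H=1/(1-\gamma)$.

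**Fact 1.** $E\sum_t g(s_t)h(s_{t+k})=\langle g,Q^kh\rangle$.

**Fact 2.** $Q^*$ is substochastic and $\|Q\|\le1$ [8, Proposition 3 and Corollary 4]. On $\mathcal C_\gamma$ we have $\|Q\|\le\sqrt\gamma$, because $(Qg)^2\le\gamma Q(g^2)$ and $dQ\le d$. Hence $\|L^{-*}\|\le2H$ when $\gamma<1$.

**Fact 3.** By Fact 1, the positive measure
$$\mu_g=E\Big|\sum_t g(s_t)\omega^t\Big|^2d\omega$$
has Fourier coefficients $\langle g,Q^{|k|}g\rangle$, which decay exponentially. So $\int F\,d\mu_g=\langle g,F(Q)g\rangle$ for every $F$ in the Hardy space $\mathcal H^1$ with real Taylor coefficients.

## 3 The Error Covariance of TD($C_k$)

### 3.1 Direct and Indirect Estimates

Let $C_1,C_2,\dots,C_\infty$ be real and absolutely summable, scaled to have sum 1. The weight $C_\infty$ belongs to the full return. Put
$$a_k=\sum_{j>k}C_j,\qquad a(z)=\sum_{k\ge0}a_kz^k,\qquad f(z)=(1-z)a(z)=1-\sum_{k<\infty}C_kz^k .$$
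Then $f$ is continuous on the closed unit disc and $f(0)=a_0=1$. The update from one walk is
$$\Delta w=\sum_{t<\ell}e_t\,(r_t+x_{t+1}^Tw-x_t^Tw),\qquad e_t=\sum_{k\le t}a_kx_{t-k}.$$
By Fact 1 its mean is $XDf(Q)(V^*-X^Tw)$, as in [8].

For a function $g$ of the state, let $e_t^g=\sum_{k\le t}a_kg(s_{t-k})$ and define
$$A(g)=\langle g,f(Q)g\rangle,\qquad N(g)=E\sum_{t<\ell}(e^g_t)^2,\qquad T(g)=\|L^{-*}g\| .$$
Since $a_0=1$, we have $N(g)>0$ for $g\ne0$. Since $E\sum_te^g_th(s_t)=\langle a(Q^*)g,h\rangle$, the Cauchy–Schwarz inequality gives
$$N(g)\ge\|a(Q^*)g\|^2. \tag{1}$$
Let $\bar A=XDf(Q)X^T$. Let $\Sigma$ and $\Gamma_0$ be the symmetric matrices of the quadratic forms $N(X^Tc)$ and $T(X^Tc)^2$. Put $\Gamma=\bar A^{-1}\Sigma\bar A^{-T}$.

Given $n$ independent walks, the *direct estimate* is the $w$ at which their updates sum to zero. The *indirect estimate* is $XD\hat V$, the projection of the evaluation function $\hat V$ of the empirical model.

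**Proposition 1.** *Suppose that $V^*=X^Tw^*$, that $\bar A$ is nonsingular, and that $\delta_t=r_t+V^*(s_{t+1})-V^*(s_t)$ has conditional variance $\sigma^2$ in every state. Multiplied by $\sqrt n$, the errors of the direct and indirect estimates are asymptotically normal, with covariances $\sigma^2\Gamma$ and $\sigma^2\Gamma_0$.*

**Proof:** Walk $i$ contributes $\sum_te_t\delta_t-A_i(w-w^*)$, where $EA_i=\bar A$. The $\delta_t$ are martingale differences, so the first term has mean zero and covariance $\sigma^2\Sigma$. Moments are finite because $\ell$ has exponential tails. The law of large numbers and the central limit theorem give the first claim.

For the second, $\hat V-V^*=(I-\hat Q)^{-1}\bar\delta$, where $\bar\delta$ averages $\delta_t$ over the visits to each state. In the same way $\sqrt n\,\bar\delta$ has limiting covariance $\sigma^2D^{-1}$. Thus $\sqrt n\langle g,\hat V-V^*\rangle$ has limiting variance $\sigma^2T(g)^2$. □

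**Remark:** If $\bar A$ is anti-stable, the averaged iterates of the incremental rule with rates $n^{-2/3}$ have the same limit law as the direct estimate [15]. With known $Q$ and Gaussian reward noise, the Fisher information for an unrestricted $V^*$ is $L^*L/\sigma^2$. So $\sigma^2\Gamma_0$ is the Cramér–Rao bound for the best weights. If $V^*$ is not representable, the noise $\delta_t$ still enters through $\Gamma$, and the residual adds a second fluctuation that we do not analyze. Section 6 treats the resulting bias.

**Definition 1.** The *tabular loss* $K_\gamma^{tab}$ is the least $K$ such that $\Gamma\preceq K\Gamma_0$ for all chains in $\mathcal C_\gamma$ and all square $X$. The *general loss* $K_\gamma^{all}$ is the least $K$ such that $\operatorname{tr}\Gamma\le K\operatorname{tr}\Gamma_0$ for all chains in $\mathcal C_\gamma$ and all $X$. A singular $\bar A$ counts as infinite loss. A method is *uniformly efficient* if $K_1^{all}<\infty$.

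The traces of these matrices are the asymptotic mean squared errors of the two evaluation functions. A loss $K$ thus means that $K$ times as many walks suffice.

### 3.2 Merging Walks

A walk in $\mathcal C_\gamma$ can be generated with transitions $Q/\gamma$ and then killed independently with probability $1-\gamma$ per step. Let $E'$ refer to the walk without killing. Let the trace run on after absorption, and put
$$N_\gamma(g)=\sum_{t\ge0}\gamma^tE'(e_t^g)^2\ \ge\ N(g).$$

**Lemma 1.** *The loss $K^{tab}_\gamma$ is the least $K$ such that, on all of $\mathcal C_\gamma$,*
$$N_\gamma(g)\le K\|a(Q^*)g\|^2. \tag{2}$$
*If $K_\gamma^{all}\le K$, then on all of $\mathcal C_\gamma$,*
$$N_\gamma(g)\le K\,A(g)^2\,T(g)^2\qquad\text{whenever }\|g\|=1. \tag{3}$$

**Proof:** For square $X$ and $\sigma=1$, the direct estimate of $\langle h,V^*\rangle$ has variance $N(g)$, where $h=f(Q^*)g$. The indirect estimate has variance $T(h)^2=\|a(Q^*)g\|^2$. For a single unit feature $g$, the two variances are $N(g)/A(g)^2$ and $T(g)^2$. Both statements therefore hold with $N$ in place of $N_\gamma$.

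Now enlarge the chain. Attach a fair random sign to the state at the start. When the $Q/\gamma$ walk is absorbed, forget the sign and pass through a corridor of $n$ new states, with killing still in force. (Omit the corridor if it cannot be reached.) Extend $g$ as $\pm g$ on the signed states and as zero on the corridor.

This extension is an isometry. It commutes with $Q^*$, because the two signs cancel at the entrance to the corridor. So $A(g)$, $T(g)$ and $\|a(Q^*)g\|$ are unchanged, while $N(g)$ increases to $N_\gamma(g)$ as $n\to\infty$. □

**Remark:** If the noise variances of different states differ by at most a factor $B$, our upper bounds on the loss hold with an extra factor $B$. Some such restriction is needed. Take one signed state, $V^*=0$, and unit reward noise only at the $k$th corridor state. The indirect estimate of the signed difference has variance zero, while the direct estimate has variance proportional to $a_k^2$.

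### 3.3 Instances of TD($C_k$)

TD(λ) has $a(z)=1/(1-\lambda z)$, and $\lambda=1$ is Monte Carlo. The method TD(λ, μ) of [8] has a product of two such factors. The $n$-step method has $a(z)=1+z+\dots+z^{n-1}$. For $0<\alpha<1$, the *fractional method of order* $\alpha$ has
$$f(z)=(1-z)^\alpha,\qquad C_k=\frac{\alpha(1-\alpha)\cdots(k-1-\alpha)}{k!}>0,\qquad a_k\sim\frac{k^{-\alpha}}{\Gamma(1-\alpha)}.$$

## 4 Efficiency with Lookup Tables

### 4.1 Background in Hardy Spaces

Let $P_-$ project $L^2(d\omega)$ onto the negative frequencies, and let $P_+=I-P_-$. We use three standard results [6, 10].

* **Beurling.** A nonzero $b\in\mathcal H^2$ is an inner function times an outer function. It is outer exactly when its polynomial multiples are dense in $\mathcal H^2$.
* **Nehari.** For bounded $v$, the Hankel operator $h\mapsto P_-(vh)$ on $\mathcal H^2$ has norm $\min_{h\in\mathcal H^\infty}\|v-h\|_\infty$.
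* **Hunt–Muckenhoupt–Wheeden.** For an integrable weight $v>0$, the projection $P_-$ is bounded in $L^2(v\,d\omega)$ exactly when $v$ satisfies the $A_2$ condition. This says that the average of $v$ times the average of $1/v$ is bounded over all arcs.

For outer $b$, put $\rho(b)=\min_{h\in\mathcal H^\infty}\|\bar b/b-h\|_\infty$.

### 4.2 The Exact Loss

**Theorem 1.** *Let $b(z)=a(\sqrt\gamma\,z)$. If $b$ is an outer function in $\mathcal H^2$, then*
$$K_\gamma^{tab}=\frac1{1-\rho(b)^2},$$
*and this is finite exactly when $|b|^2$ satisfies the $A_2$ condition. Otherwise $K_\gamma^{tab}=\infty$.*

**Proof:** For a one-state chain with $Q=0$, inequality (2) reads
$$\|b\|_2^2\le K_\gamma^{tab}. \tag{4}$$
So assume $b\in\mathcal H^2$. Let $\kappa$ be the least constant with
$$\|bq\|_2^2\le\kappa\|P_-(bq)\|_2^2 \tag{5}$$
for all polynomials $q$ in $\bar\omega$ without constant term. Real and complex coefficients give the same $\kappa$, since $b$ has real coefficients. By Fejér means and dominated convergence, (5) extends to all bounded $q$ with $P_+q=0$.

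*The loss is at least $\kappa$.* Take a path of $n$ states, entered at its first state, with survival probability $\gamma$ per step. Let $g_t$ be the value of $g$ at position $t$, and put $q=\sum_{t<n}\gamma^{t/2}g_t\omega^{t-n}$. The coefficient of $\omega^{t-n}$ in $bq$ is $\gamma^{t/2}e^g_t$. Also $d_t=\gamma^t$ and $(a(Q^*)g)_t=e^g_t$. Hence (2) becomes (5).

*The loss is at most $\kappa$.* Take any chain in $\mathcal C_\gamma$. The operator $W=Q^*/\sqrt\gamma$ is a contraction with spectral radius below 1. Define the bounded vector-valued function
$$q_g(\omega)=\sum_{k\ge0}\omega^{-k-1}(I-W^*W)^{1/2}W^kg .$$
The squared norms of its coefficients telescope, so $g\mapsto q_g$ is an isometry. Also $P_-(\omega^jq_g)=q_{W^jg}$ for $j\ge0$. It follows that
$$\|P_-(bq_g)\|_2=\|b(W)g\|=\|a(Q^*)g\|,$$
and that $\|q_g(\omega)\|^2$ has Fourier coefficients $\langle g,W^{|k|}g\rangle$.

By Fact 1, $E'|\sum_t\gamma^{t/2}g(s_t)\omega^t|^2$ has the same coefficients. Parseval's identity therefore gives $N_\gamma(g)=\|bq_g\|_2^2$. Applying (5) to each coordinate of $q_g$ in an orthonormal basis proves (2) with $K=\kappa$.

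*Evaluation of $\kappa$.* If $b$ has a nonconstant inner factor $\theta$, take $q=\bar\theta-\overline{\theta(0)}$. Then $0\ne bq\in\mathcal H^2$, so $\kappa=\infty$.

If $b$ is outer, the functions $\bar bq$ are dense in the range of $P_-$. Writing $bq=(b/\bar b)\,\bar bq$ and using Nehari's theorem for the adjoint operator, we get
$$1-\frac1\kappa=\sup_q\frac{\|P_+(bq)\|_2^2}{\|bq\|_2^2}=\|P_+(b/\bar b)P_-\|^2=\rho(b)^2 .$$
Finally, $\|P_-(bq)\|_2$ is the infimum of $\|b(q+h)\|_2$ over analytic polynomials $h$. Thus $\kappa$ is the squared norm of $P_-$ in $L^2(|b|^2d\omega)$, which gives the $A_2$ criterion. □

**Corollary 1.** *TD(λ) has $K^{tab}_\gamma=1/(1-\gamma\lambda^2)$. Monte Carlo and the $n$-step methods with $n\ge2$ have $K_1^{tab}=\infty$.*

**Proof:** Let $c=\sqrt\gamma\lambda$ with $|c|<1$. The Hankel matrix of $\bar b/b$ has entries $(1-c^2)c^{1+i+j}$ for $i,j\ge0$. It has rank at most one and norm $|c|$. For Monte Carlo, $a\notin\mathcal H^2$. For the $n$-step method, $|a|^{-2}$ is not integrable. □

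## 5 Efficiency with Arbitrary Representations

With tables, TD(0) loses nothing. With general representations, a trace that decays too quickly is as harmful as one that decays too slowly.

**Theorem 2.** *TD($C_k$) is uniformly efficient if and only if there are $M<\infty$ and $\alpha>1/2$ such that, on the closed unit disc,*
$$|f(z)|\le M\operatorname{Re}f(z), \tag{S}$$
$$\frac{|f(z)|}{|1-z|^\alpha}\le M\frac{|f(z')|}{|1-z'|^\alpha}\qquad\text{whenever }0<|1-z|\le2|1-z'|. \tag{G}$$
*In that case $\bar A+\bar A^T$ is positive definite for every chain and representation.*

Condition (S) keeps $f$ in a sector. Condition (G) makes it vanish at 1 faster than a square root, at every scale. In this section, constants in $\lesssim$ and $\asymp$ depend only on the method.

Put $\varphi(\eta)=f(1-\eta/2)$ for $0<\eta\le2$. Suppose $|\arg f|\le\beta\pi/2$ with $0<\beta\le1$. Then $\varphi>0$, and Harnack's inequality for $\operatorname{Re}f^{1/\beta}$ gives
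$$\varphi(\eta)\le(2\eta/\xi)^\beta\varphi(\xi)\qquad(\xi\le\eta). \tag{6}$$
Under (S) this holds with $\beta=1$ and also with some $\beta<1$. Under (S), condition (G) is equivalent to
$$|f(z)|\asymp\varphi(|1-z|)\quad(z\ne1),\qquad \varphi(\xi)\lesssim(\xi/\eta)^\alpha\varphi(\eta)\quad(\xi\le\eta). \tag{7}$$
Indeed, (G) gives the first relation by comparing $z$ with $1-|1-z|/2$ in both directions, and the second by taking real points. The converse follows using (6).

### 5.1 Sufficient Condition

The first lemma says that if the indirect method estimates a direction well, that direction has little mass at low frequencies.

**Lemma 2.** *Let $\|g\|=1$, $T(g)\le\tau$ and $\xi>0$. Then $\psi(\xi)=\langle g,\xi(\xi+L)^{-1}g\rangle$ lies in $[0,1]$, and*
$$\psi(\xi)\le\xi\tau\sqrt{1-\psi(\xi)},\qquad \mu_g\{|1-\omega|\le\xi\}\le4\xi\tau .$$

**Proof:** Let $v=\xi(\xi+L)^{-1}g$, so that $Lv=\xi(g-v)$. By Fact 2, $\langle v,Lv\rangle\ge0$, and hence $\psi\ge\|v\|^2$. Consequently $\|g-v\|^2\le1-\psi$, and
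$$\psi=\langle L^{-*}g,Lv\rangle\le\tau\xi\sqrt{1-\psi}.$$
By Fact 3, $\psi=\int\operatorname{Re}\frac{\xi}{\xi+1-\omega}\,d\mu_g$. The integrand is nonnegative, and it is at least $1/4$ where $|1-\omega|\le\xi$. □

The second lemma passes from single directions to a whole representation. It does not require $\bar A$, $\Sigma$ and $\Gamma_0$ to commute.

**Lemma 3.** *Let $\tau_1^2\ge\dots\ge\tau_p^2$ be the eigenvalues of $\Gamma_0$. Suppose there are $m_j>0$ such that every unit $g$ with $T(g)\le\tau_j$ satisfies*
$$A(g)\ge m_j,\qquad N(g)\le K\tau_j^2m_j^2 .$$
*Then $\bar A+\bar A^T\succ0$ and $\operatorname{tr}\Gamma\le K\operatorname{tr}\Gamma_0$.*

**Proof:** Consider the span of eigenvectors $j,\dots,p$ of $\Gamma_0$. Its unit vectors satisfy $|\bar Ac|\ge c^T\bar Ac\ge m_j$ and $c^T\Sigma c\le K\tau_j^2m_j^2$. The case $j=1$ gives positivity.

By the min–max principle, the $j$th smallest singular value of $\bar A$ is at least $m_j$. Likewise, the $j$th largest eigenvalue of $\Sigma$ is at most $K\tau_j^2m_j^2$. Von Neumann's trace inequality now gives
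$$\operatorname{tr}\Gamma=\operatorname{tr}\big((\bar A\bar A^T)^{-1}\Sigma\big)\le\sum_jm_j^{-2}\,K\tau_j^2m_j^2=K\operatorname{tr}\Gamma_0 .\qquad\square$$

Note that $\tau_j\ge1/2$, because $\|L\|\le2$.

**Proof of sufficiency in Theorem 2:** Fix $\tau\ge1/2$ and a unit $g$ with $T(g)\le\tau$. Put $\eta=1/(8\tau)$. By Lemma 2, the set $|1-\omega|>\eta$ carries at least half of $\mu_g$. So (S) and (7) give
$$A(g)=\int\operatorname{Re}f\,d\mu_g\gtrsim\varphi(\eta).$$

By (7), $|a(z)|\lesssim|1-z|^{\alpha-1}$, so $a\in\mathcal H^2$. Parseval's identity gives $N(g)\le N_1(g)=\int|a|^2d\mu_g$.

Where $|1-\omega|>\eta$, relations (6) and (7) give $|a(\omega)|\lesssim\varphi(\eta)/\eta$. The shell $2^{-j-1}\eta<|1-\omega|\le2^{-j}\eta$ has mass at most $2^{-j}$, and on it $|a(\omega)|\lesssim2^{(1-\alpha)j}\varphi(\eta)/\eta$. Therefore
$$N(g)\lesssim\frac{\varphi(\eta)^2}{\eta^2}\Big(1+\sum_{j\ge0}2^{(1-2\alpha)j}\Big)\lesssim\tau^2\varphi(\eta)^2 .$$
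Lemma 3 completes the proof. □

### 5.2 Necessary Condition

**Proof of necessity in Theorem 2:** Suppose $K_\gamma^{all}\le K$. We keep $\gamma$ general in the first step, for later use.

*The sector.* Let $z=re^{i\theta}$, where $r\le\gamma$, $r<1$, and $\theta=2\pi k/n$ is not a multiple of $\pi$. Take a directed cycle of $n$ states with uniform start and survival probability $r$. On the plane spanned by $\cos\theta j$ and $\sin\theta j$, the operator $Q$ is $r$ times a rotation. A unit $g$ in this plane has, by (1),
$$A(g)=\operatorname{Re}f(z),\qquad T(g)=\frac1{|1-z|},\qquad N(g)\ge\frac{|f(z)|^2}{|1-z|^2}.$$
Such points $z$ are dense, so (3) gives
$$|f(z)|^2\le K(\operatorname{Re}f(z))^2\qquad(|z|\le\gamma). \tag{8}$$
In particular $K\ge1$.

Now let $\gamma=1$. If $f$ is nonconstant, it maps the open disc onto an open connected subset of this double sector. That subset cannot contain 0, and it contains $f(0)=1$. This proves (S), which is trivial for constant $f$.

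*Comparison of points.* Let $|1-z|\le2|1-z'|$. Take the disjoint union of the two corresponding cycles. Give $g$ squared norm $\epsilon$ on the first and $1-\epsilon$ on the second. The forms $A$, $N$ and $T^2$ add over components, so (3) gives
$$\epsilon|f(z)|^2\le5K\big(\epsilon|f(z)|+|f(z')|\big)^2 .$$
With $\epsilon=1/(20K)$ this yields $|f(z)|\le20K|f(z')|$. By continuity, this holds for all such pairs in the closed disc. The first relation of (7) follows.

*The exponent.* Take one state with a self-loop of probability $r=1-\eta/2$, and a unit $g$. The case $r=0$ of (3) shows that $a\in\mathcal H^2$. In general (3) gives
$$\int|a|^2d\mu_g\le4K\varphi(\eta)^2/\eta^2 .$$
Here $\mu_g$ has density $(1-r^2)/|1-r\omega|^2$, which is at least $2/(9\eta)$ where $|1-\omega|\le\eta$. Using the first relation of (7), we get a constant $B$ with
$$I(\eta):=\int_0^\eta\frac{\varphi(\xi)^2}{\xi^2}\,d\xi\le B\,\frac{\varphi(\eta)^2}{\eta}=B\eta I'(\eta).$$
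Integrating gives $I(\xi)\le(\xi/\eta)^{1/B}I(\eta)$ for $\xi\le\eta$. By (6), the interval $[\xi/2,\xi]$ alone shows that $I(\xi)\gtrsim\varphi(\xi)^2/\xi$. Hence
$$\varphi(\xi)^2/\xi\lesssim(\xi/\eta)^{1/B}\varphi(\eta)^2/\eta .$$
This is the second relation of (7), with $\alpha=\frac12+\frac1{2B}$. □

**Corollary 2.** *No method with rational $f$ is uniformly efficient. This covers TD(λ), TD(λ, μ), the $n$-step methods, Monte Carlo, and all their finite mixtures.*

**Proof:** By (6) and (7), $\eta^\beta\lesssim\varphi(\eta)\lesssim\eta^\alpha$ with $\beta<1$ and $\alpha>1/2$. A rational function has integer order at 1. □

**Remark:** The total error is the right criterion for general $X$, since no method has $\Gamma\preceq K\Gamma_0$ for all chains and all $X$. Such a method would satisfy (S) and (G). Take three isolated states, with unit indicators $g_1,g_2,g_3$, whose self-loops give $f$ the values $1,\frac12,\epsilon^2$. Use the features $h=g_1+g_2$ and $h'=\epsilon(g_1-g_2)+g_3$. Solving the $2\times2$ system shows that the direct estimate of $\langle h,V^*\rangle$ has variance $N(\frac{10}7h-\frac2{7\epsilon}h')$. By (6), $a\ge1/2$ on $[0,1)$, so by (1) this diverges as $\epsilon\to0$. Meanwhile $T(h)$ stays fixed.

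### 5.3 Nonnegative Weights

For averages of returns, the criterion can be read directly from the trace.

**Corollary 3.** *Let all $C_k\ge0$. The method is uniformly efficient if and only if the finite $k$ with $C_k>0$ have greatest common divisor 1 and, for some $B$ and all $n\ge1$,*
$$\sum_{k<n}a_k\le Bn\,a_n,\qquad \sum_{k\ge n}a_k^2\le Bn\,a_n^2. \tag{9}$$
*In particular, an aperiodic method with $a_k\asymp k^{-\alpha}$ is uniformly efficient exactly when $1/2<\alpha<1$.*

**Proof:** Let $J$ have distribution $(C_k)$, so that $a_k=P(J>k)$ and $f(z)=E(1-z^J)$. Put $\Phi(\eta)=E\min(1,J\eta)$. This function is increasing and subadditive, and $\Phi\asymp\varphi$. Also $\Phi(1/n)=S_n/n\ge a_n$, where $S_n=\sum_{k<n}a_k$.

*Necessary condition.* By (6) with $\beta<1$, there is an integer $m$ with $S_{mn}\ge2S_n$ for all $n$. Thus $S_n\le S_{mn}-S_n\le mn\,a_n$. By (7), for $k\ge n$,
$$a_k\le\Phi(1/k)\lesssim(n/k)^\alpha\Phi(1/n)\lesssim(n/k)^\alpha a_n .$$
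This gives the second inequality of (9), and also $C_\infty=0$. A common divisor $j>1$ would give $f(e^{2\pi i/j})=0$, contrary to (7).

*Sufficient condition.* The first inequality gives $\Phi(1/n)\asymp a_n$. For $U_n=\sum_{k\ge n}a_k^2$, the second gives $U_{n+1}\le(1-\frac1{Bn})U_n$. Hence, for $k\ge n$,
$$k\,a_{2k}^2\le U_k\le(n/k)^{1/B}Bn\,a_n^2 .$$
This proves the second relation of (7). It also gives an integer $m$ with $a_{mn}\le a_n/2$ for all $n$.

For $0<|\theta|\le1/m$, take $n=\lfloor1/(m|\theta|)\rfloor$. The event $n<J\le mn$ has probability at least $a_n/2$, and on it $1/m\le J|\theta|\le1$. So
$$E(1-\cos J\theta)\gtrsim a_n\gtrsim\Phi(|\theta|).$$
Aperiodicity and compactness give $E(1-\cos J\theta)\gtrsim\Phi(|\theta|)$ for $1/m\le|\theta|\le\pi$ as well.

For $z=re^{i\theta}$, the real part of $f(z)$ is at least $E(1-r^J)$ and at least $\frac12E(1-\cos J\theta)$. Therefore
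$$\operatorname{Re}f(z)\gtrsim\Phi(1-r)+\Phi(|\theta|)\ge\Phi(|1-z|)\ge|f(z)|/2 .$$
This proves (S) and the first relation of (7). □

### 5.4 An Explicit Constant

Let $\mathrm B$ be the beta function. Put $c_\alpha=\sin(\pi\alpha)/(\pi\alpha)$ and $m_\alpha=c_\alpha\mathrm B(1+\alpha,1-\alpha/2)$.

**Proposition 2.** *For the fractional method of order $\alpha$, every unit $g$ with $T(g)\le\tau$ has $A(g)\ge m_\alpha\tau^{-\alpha}$. For $\alpha=2/3$, we have $K_1^{all}<13$.*

**Proof:** Let $\xi(y)=y/(\tau\sqrt{1-y})$. By Lemma 2, $\psi(\xi)>y$ implies $\xi>\xi(y)$. So $\psi(\xi)\le\int_0^1\mathbf 1\{\xi>\xi(y)\}\,dy$. The standard integrals for fractional powers give
$$\langle g,L^\alpha g\rangle=\alpha c_\alpha\int_0^\infty\xi^{\alpha-1}(1-\psi)\,d\xi\ \ge\ c_\alpha\int_0^1\xi(y)^\alpha dy=m_\alpha\tau^{-\alpha},$$
$$\langle g,L^{-\alpha}g\rangle=\alpha c_\alpha\int_0^\infty\xi^{-\alpha-1}\psi\,d\xi\ \le\ c_\alpha\mathrm B(1-\alpha,1+\alpha/2)\,\tau^\alpha .$$
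Since $|\arg(1-\omega)^{-2/3}|\le\pi/3$, Fact 3 gives
$$\int|1-\omega|^{-2/3}d\mu_g\le2\langle g,L^{-2/3}g\rangle\le2c_{2/3}\mathrm B(\tfrac13,\tfrac43)\,\tau^{2/3}<2.2\,\tau^{2/3}. \tag{10}$$
For $\alpha=2/3$, the left side bounds $N(g)$, and $m_{2/3}>0.42$. Lemma 3 applies with $K=2.2/0.42^2<13$. □

## 6 Efficiency and Approximation Error

When $V^*$ is not representable, the direct estimate converges to the $V_\infty=X^Tw_\infty$ with $XDf(Q)(V^*-V_\infty)=0$. For $\gamma<1$, let $R_\gamma$ be the least $R$ such that
$$\|V^*-V_\infty\|^2\le R\min_w\|V^*-X^Tw\|^2$$
for all chains in $\mathcal C_\gamma$, all representations and all rewards.

**Theorem 3.** *Let $1/2<\alpha<1$.*

1. *Every method with $K_\gamma^{tab}\le1/\cos^2\pi\alpha$ has $R_\gamma\ge\frac18(1-\sin\pi\alpha)H^\alpha$. Its weights may be negative and may depend on $\gamma$.*
2. *The fractional method of order $\alpha$ has $K_1^{tab}=1/\cos^2\pi\alpha$, and $R_\gamma\le4H^\alpha/m_\alpha$ for every $\gamma<1$.*

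**Proof:** Put $\beta=1-\alpha$ and $\rho=\sin\pi\alpha=\sin\pi\beta$.

*Part 1.* Let $r=\sqrt\gamma$ and $b(z)=a(rz)$. By Theorem 1, $b$ is outer and $\|\bar b/b-h\|_\infty\le\rho$ for some $h\in\mathcal H^\infty$. Averaging $h(z)$ with $\overline{h(\bar z)}$, we may assume its coefficients are real.

The function $F=b^2h$ satisfies $\big|F-|b|^2\big|\le\rho|b|^2$ on the circle. It is the Poisson integral of its boundary values, and $|b|^2$ is subharmonic. So, throughout the disc,
$$|\arg F|\le\pi\beta,\qquad \operatorname{Re}F\ge(1-\rho)|b|^2 .$$
By (4), $F(0)\le(1+\rho)\|b\|_2^2\le1/(1-\rho)$. Harnack's inequality for $\operatorname{Re}F^{1/(2\beta)}$ gives
$$F(r)\le F(0)\Big(\frac{1+r}{1-r}\Big)^{2\beta}\le F(0)(4H)^{2\beta}.$$
Since $b$ has no zeros in the disc and $b(0)=1$, it follows that
$$0<a(\gamma)=b(r)\le\frac{(4H)^\beta}{1-\rho}. \tag{11}$$

Take two isolated states with self-loop probabilities $\gamma$ and 0, and unit indicators $g_1,g_2$. Use the single feature $g=g_1+\sqrt{f(\gamma)}\,g_2$, and let $V^*=g_2$. Then $V_\infty=g/(2\sqrt{f(\gamma)})$, while the best squared error is at most 1. Hence
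$$R_\gamma\ge\frac1{4f(\gamma)}=\frac H{4a(\gamma)}. \tag{12}$$
Together with (11), this proves part 1.

*Part 2.* The function $a=(1-z)^{-\beta}$ is outer and lies in $\mathcal H^2$. The argument of $\bar a/a$ is at most $\pi\beta$ in modulus, so $\|\bar a/a-\cos\pi\beta\|_\infty\le\sin\pi\beta$. Theorem 1 gives $K_1^{tab}\le1/\cos^2\pi\beta$. A strict inequality would give (11) with a smaller exponent for all $\gamma$, whereas $a(\gamma)=H^\beta$.

Let $v=V^*-V_\infty$. Since the weights are nonnegative, $I-f(Q)$ is a contraction. Thus $\|f(Q)v\|^2\le2A(v)$. For any $w$, the fixed-point equation gives
$$A(v)=\langle V^*-X^Tw,f(Q)v\rangle\le\|V^*-X^Tw\|\sqrt{2A(v)}.$$
So $A(v)\le2\|V^*-X^Tw\|^2$. By Proposition 2 and Fact 2, $A(v)\ge m_\alpha(2H)^{-\alpha}\|v\|^2$. □

**Remark:** For TD(λ), Corollary 1 and (12) give $R_\gamma\ge H/(8K_\gamma^{tab})$. At tabular loss 4, its approximation factor is therefore at least $H/32$. The fractional method of order $2/3$ achieves $O(H^{2/3})$, which is optimal. No method with bounded tabular loss achieves $O(\sqrt H)$.

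## 7 The Number of Traces

A fractional trace depends on the whole walk, while an exponential trace needs only one stored vector. Say that a method *uses $m$ traces* if $a$ is rational with at most $m$ zeros and $m$ poles. This includes every linear combination of $m$ methods TD(λ).

**Theorem 4.** *There are absolute constants $B,c>0$ such that, for every $\gamma<1$:*

1. *Some positive mixture of $1+\lceil\log_84H\rceil$ methods TD(λ) has $K^{all}_\gamma\le B$.*
2. *Every method using $m\ge1$ traces has $K_\gamma^{all}\ge cH^{1/(14m)}$.*
3. *For every $\lambda\in[0,1]$, TD(λ) has $K_\gamma^{all}\ge\sqrt{H/8}$.*

**Proof:** *Part 1.* Scaling $a$ does not change $\Gamma$, so take
$$a(z)=\sum_{j=0}^{\lceil\log_84H\rceil}\frac{4^{-j}}{8^{-j}+1-z}.$$
Let $1/2\le\tau\le2H$, and let $g$ be a unit vector with $T(g)\le\tau$. Then $A(g)=\sum_j4^{-j}(1-\psi(8^{-j}))$, and all terms are nonnegative. One index has $1/(16\tau)<8^{-j}\le1/(2\tau)$. By Lemma 2, its term is at least $\frac12(16\tau)^{-2/3}$.

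Also
$$|a(\omega)|\le\sum_j\frac{4^{-j}}{\max(8^{-j},|1-\omega|)}=O(|1-\omega|^{-1/3}),$$
so $N(g)=O(\tau^{2/3})$ by (10). Fact 2 puts every $\tau_j$ in $[1/2,2H]$, and Lemma 3 applies.

*Part 2.* Let $K=K_\gamma^{all}$ be finite, and let $0\le r\le y\le\gamma$. For one state with self-loop $r$, the unit function is $g=\sqrt{1-r}$, and
$$\sum_ty^tE'e^g_t=\frac{a(y)\sqrt{1-r}}{1-yr/\gamma}.$$
By the Cauchy–Schwarz inequality, the square of the left side is at most $N_\gamma(g)/(1-y)$. Since $1-yr/\gamma\le2(1-r)$, inequality (3) gives
$$\frac{f(y)^2}{1-y}\le4K\frac{f(r)^2}{1-r}. \tag{13}$$

Put $\epsilon=H^{-1/(14m)}$. As $K\ge1$, we may assume $\epsilon\le1/4$. Then $\nu=1/\log(1/\epsilon)\le1$. Let $z_i$ be the zeros and poles of $a$ other than 1, with multiplicity. Put $\eta_i=|1-z_i|$ and
$$G(\eta)=\sum_i\min(\eta/\eta_i,\ \eta_i/\eta).$$
By subadditivity, $\int_0^\infty G(\eta)^\nu\,d\eta/\eta\le4m/\nu$. Hence some $\eta\in[H^{-9/10},H^{-1/10}]$ has
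$$G(\eta)^\nu\le\frac{5m}{\nu\log H}=\frac5{14}<e^{-1}.$$
For this $\eta$, each of $G(\eta)$, $\eta$ and $1/(H\eta)$ is at most $\epsilon$.

Consider the annulus $\eta\le|1-z|\le\eta/(4\epsilon)$. In each factor $(1-z)-(1-z_i)$, extract $1-z$ if $\eta_i<\eta$, and extract $1-z_i$ otherwise. The remaining relative errors sum to at most $\epsilon|1-z|/\eta\le1/4$. Thus
$$f(z)=c_0(1-z)^ke^{\zeta(z)},\qquad|\zeta(z)|\le2\epsilon|1-z|/\eta,$$
where $k$ is an integer. The constant $c_0\ne0$ is real, because nonreal $z_i$ come in conjugate pairs.

If $k=0$, apply (13) with $1-y=\eta$ and $1-r=\eta/(4\epsilon)$. It gives $K\ge1/(16e^2\epsilon)$.

If $k\ne0$, take $z=1-\eta e^{i\theta}$, with $\theta=\arccos2\epsilon$ when $|k|=1$ and $\theta=\pi/(2|k|)$ otherwise. Then $\cos\theta\ge2\epsilon\ge\eta/2+1/(H\eta)$, so $|z|\le\gamma$. Moreover $|\operatorname{Re}f(z)|\le4\epsilon|f(z)|$. Now (8) gives $K\ge1/(16\epsilon^2)$.

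*Part 3.* Let $K=K_\gamma^{all}$. One state with $Q=0$ gives, by (3),
$$K\ge\frac1{1-\gamma\lambda^2}\ge\frac1{2(1-\gamma\lambda)}.$$
The map $f(z)=(1-z)/(1-\lambda z)$ sends the circle $|z|=\gamma$ onto the circle with diameter $[f(\gamma),f(-\gamma)]$. Apply (8) at a point where a tangent from the origin touches that circle. Since $f(-\gamma)\ge1$, we get
$$K\ge\frac{(f(\gamma)+f(-\gamma))^2}{4f(\gamma)f(-\gamma)}\ge\frac1{4f(\gamma)}=\frac{H(1-\gamma\lambda)}4 .$$
Multiplying the two bounds gives $K^2\ge H/8$. □
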